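# Sharp Identifiability Thresholds for Shared and Study-Specific Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-study factor analysis splits the covariance of each of $S$ datasets on $p$ variables into a shared low-rank part, a study-specific low-rank part and diagonal noise. This work asks how many factors can be separated in this way, a question on which the known necessary and sufficient conditions are far apart. We give explicit inequalities on the ranks that are necessary for generic identifiability. We show that they exactly characterize identifiability up to finitely many solutions, and that their strict form gives uniqueness, unless the smallest rank lies in a window of width $8\sqrt p$ below $p/2$. For all ranks, including that window, they locate the threshold to within two factors per component. With equal ranks and a fixed $S\ge3$, the threshold is asymptotically $(1-1/\sqrt{S+1})\,p$. In particular, a collection of studies can be identifiable even when each study has more factors than observed variables.

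## 1 Introduction

Many learning problems involve several datasets that record the same variables, such as gene expression panels from different laboratories. Some latent factors act in every dataset, while others reflect a single population or protocol. Multi-study factor analysis (MSFA; De Vito et al., 2019) is a standard linear model for telling these apart. Its output can only be interpreted if the data determine which variation is shared. The transfer of variation between shared and specific components is known as information switching (Chandra et al., 2025).

For a single study, the number of identifiable factors is given by the Ledermann bound (Ledermann, 1937; Bekker and ten Berge, 1997). To our knowledge, no counterpart is known for several studies. De Vito et al. (2019) give a necessary parameter count and then assume that all loading vectors from all studies are linearly independent. With equal ranks, this assumption permits $p/(S+1)$ factors per component, which shrinks as studies are added, while the count permits more and more. We show that the count is not sufficient in general, and we determine the inequalities that replace it.

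### 1.1 Contributions

1. We define *admissible* ranks by explicit inequalities and prove that inadmissible ranks generically give a continuum of decompositions.
2. We prove generic *global* identifiability whenever the ranks are admissible after each is raised by two. This holds for all dimensions, numbers of studies and ranks.
3. Outside a window for the smallest rank, we remove the loss of two and obtain a *necessary and sufficient* condition for identifiability up to finitely many solutions. Strict inequalities give uniqueness.
4. Our guarantees cover studies that cannot identify their own noise. They also cover loadings that span all of $\mathbb R^p$ in every study, where intersecting subspaces gives no information.

### 1.2 Organization of the Paper

Section 2 discusses earlier results. Section 3 sets up the model and states the theorems and their limitations. Section 4 works out examples, and Section 5 concludes. All proofs are in the appendices.

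## 2 Related Work

### 2.1 Single-Study Factor Analysis

Ledermann (1937) compared the number of parameters of a factor model with the number of covariance entries. Anderson and Rubin (1956) gave a sufficient condition that holds generically for fewer than $p/2$ factors. Shapiro (1985) established generic local identifiability up to the Ledermann bound, and Bekker and ten Berge (1997) proved generic global identifiability strictly below it. Sturma et al. (2025) treat loadings with a prescribed sparsity pattern. These results separate a low-rank matrix from diagonal noise. They do not separate shared from specific factors.

### 2.2 Shared and Specific Latent Structure

The linear independence assumption of De Vito et al. (2019) can be relaxed by recovering the shared subspace as an intersection of signal subspaces, as in joint and individual decompositions (Lock et al., 2013; Feng et al., 2018) and generalized CCA (Sørensen et al., 2021). Applied to MSFA, this requires the noise of each study to be identified first. Chandra et al. (2025) instead change the model so that the specific loadings lie in the shared column space. Moran and Krishnan (2026) obtain identifiability in a nonlinear multi-study model through sparsity. Stanton et al. (2024) analyze a related model in which different blocks of variables are observed jointly. We keep the original MSFA model and place no structure on its loadings.

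### 2.3 Quadrics and Linear Spaces

When the noise is known, the linearized version of our problem asks which quadrics contain a generic collection of linear spaces. This was solved by Carlini, Catalisano and Geramita (2012). Király and Larsen (2014) used linear spaces on intersections of quadrics to prove identifiability in stationary subspace analysis, which is close to our problem with known noise and at most $p$ factors per study. From this literature we take the idea of sorting quadrics by rank and counting dimensions for each rank. Here the count must handle finite changes of the parameters, together with a different unknown diagonal matrix in every study.

## 3 Identifiable Multi-Study Factor Analysis

### 3.1 Problem Formulation

In study $s\in\{1,\dots,S\}$ we observe a centered Gaussian vector in $\mathbb R^p$ with covariance

$$\Sigma_s=\Phi\Phi^{\mathsf T}+\Lambda_s\Lambda_s^{\mathsf T}+\Psi_s. \tag{1}$$

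Here $\Phi\in\mathbb R^{p\times r_0}$ holds the shared loadings, $\Lambda_s\in\mathbb R^{p\times r_s}$ holds the specific loadings, and $\Psi_s$ is positive diagonal. We assume $1\le r_s\le p$ and write $r=\min_{0\le s\le S}r_s$. Unless indicated otherwise, sums and maxima over $s$ include $s=0$.

We call the tuple $\big(\Phi\Phi^{\mathsf T},(\Lambda_s\Lambda_s^{\mathsf T},\Psi_s)_{s\ge1}\big)$ a *decomposition*. It determines each loading matrix up to an orthogonal transformation. A property holds *generically* if it holds outside a proper algebraic subset of the parameter space, and hence almost everywhere.

**Definition 3.1 (Generic identifiability).** The model is *generically identifiable* if generic parameters give covariances $(\Sigma_1,\dots,\Sigma_S)$ with exactly one decomposition. It is *generically finite* if they give finitely many. Competing decompositions may be arbitrary, subject to having ranks at most $r_0,\dots,r_S$.

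### 3.2 Admissible Ranks

Let $P=p(p-1)/2$. Let $T(x)=x(x+1)/2$ for $x\ge0$ and $T(x)=0$ for $x<0$. The symmetric $m\times m$ matrices of rank at most $x$ form a variety of dimension

$$e_m(x)=T(m)-T(m-x)=\sum_{t=1}^m\min\{t,x\}. \tag{2}$$

For integers $0\le x\le m+1$, this equals $mx-\binom x2$. Define

$$c(x)=P-e_p(x)=T(p-x)-p,\qquad f(x)=\min\{e_p(x),P\}.$$

The Ledermann bound for $x$ factors is $c(x)\ge0$. When it holds,

$$f(x+h)-f(x)=\min\{e_{p-x}(h),\,c(x)\}. \tag{3}$$

**Definition 3.2 (Admissible ranks).** The ranks $(r_0,\dots,r_S)$ are *admissible* if $c(r_s)\ge0$ for every $s$ and

$$\delta(h):=\sum_{s=0}^S\big[f(r_s+h)-f(r_s)\big]-f(2h)\ \ge\ 0\qquad\text{for }h=1,\dots,r. \tag{4}$$

They are *strictly admissible* if all of these inequalities are strict.

**Remark 3.3.** Informally, (4) accounts for switching $h$ factors. Such a switch changes the off-diagonal part of the shared covariance in a way that has $f(2h)$ degrees of freedom. Component $s$ can absorb the change only if $f(r_s+h)-f(r_s)$ equations hold. The ordinary parameter count is $\sum_sc(r_s)\ge P$, and it follows from the single inequality with $h=r$.

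### 3.3 Identifiability Theory

We first show that admissibility is necessary.

**Theorem 3.4.** *If the ranks are not admissible, then generic parameters give covariances with a continuum of decompositions.*

The proof is in Appendix A. The next result is a converse that holds without any restriction on the ranks.

**Theorem 3.5.** *If $(r_0+2,\dots,r_S+2)$ is admissible, then the model with ranks $(r_0,\dots,r_S)$ is generically identifiable.*

The proof is in Appendix C and uses the dimension bounds of Appendix B. A finer count gives the exact threshold.

**Theorem 3.6.** *Assume at least one of the following:*

- *(i) $c(r+\max_sr_s)>0$;*
- *(ii) $r\ge p/2$;*
- *(iii) $r\le p/2-8\sqrt p$.*

*Then the model is generically finite if and only if its ranks are admissible. If they are strictly admissible, the model is generically identifiable.*

The proof is in Appendix D. Condition (i) holds, in particular, when every study on its own lies strictly below the Ledermann bound. For equal ranks, the threshold has a closed form and there is no excluded window.

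**Corollary 3.7.** *Let $p\ge16$ and $r_0=\dots=r_S=k$.*

- *If $S=2$, the model is generically identifiable when $3k\le p$, and it is not generically finite when $3k\ge p+2$.*
- *If $S\ge3$, the model is generically identifiable when $(S+1)c(k)>P$, and it is not generically finite when $(S+1)c(k)<P$.*

The proof is in Appendix E. For $S\ge3$, the largest identifiable rank is therefore

$$k=p-\sqrt{\frac{p(p-1)}{S+1}+2p}+O(1).$$

### 3.4 Discussion of Model Assumptions

The arguments use only covariances, so the uniqueness results apply to any distributions satisfying (1). They assume that the ranks are specified and that the true loadings are generic. They do not provide an efficient algorithm or a sample size bound.

Two cases are not fully resolved. When an admissibility inequality is an equality, Theorem 3.6 gives finiteness but does not decide uniqueness. When $p/2-8\sqrt p<r<p/2$ and neither condition (i) nor Corollary 3.7 applies, we locate the threshold only to within the two factors of Theorem 3.5.

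## 4 Examples

### 4.1 Equal Ranks

Table 1 evaluates the available conditions for $p=100$. The subspace intersection row requires $c(2k)>0$, so that the noise can be removed, and $S(p-2k)\ge p-k$, so that the generic intersection is the shared subspace.

**Table 1:** Largest common rank $k$ allowed by each condition for $p=100$.

| Number of studies $S$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Independent loadings (sufficient) | 33 | 25 | 16 | 9 | 0 |
| Subspace intersection (sufficient) | 33 | 40 | 43 | 43 | 43 |
| Parameter count (necessary) | 41 | 48 | 57 | 67 | 83 |
| **Exact threshold (Corollary 3.7)** | **33** | **48** | **57** | **67** | **83** |

With ten studies, the decomposition is generically unique even when each study has 134 factors on 100 variables. With two studies, the ranks 34 to 41 pass the parameter count but are not identifiable.

### 4.2 Few Shared Factors

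Let $p=1000$, $r_0=20$ and $r_s=950$ for $s\ge1$. A single study can identify at most 955 factors, and each study here has 970. Condition (iii) holds, and

$$\delta(h)=S\min\{e_{50}(h),275\}-\tfrac12h(2041-3h).$$

For $S\le72$ we have $\delta(20)=275S-19810<0$. For $S\ge73$, all of $\delta(1),\dots,\delta(20)$ are positive. Thus 73 studies are necessary and sufficient.

## 5 Conclusion

We have given a counterpart of the Ledermann bound for multi-study factor analysis. It is necessary in all cases, sufficient to within two factors per component in all cases, and exact for generic finiteness outside one window of ranks. It shows that pooling studies can identify factors and noise that no individual study identifies. Closing the remaining window and reaching the threshold with an efficient estimator are natural next questions.

## References

- T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Third Berkeley Symposium*, 1956.
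- P. A. Bekker and J. M. F. ten Berge. Generic global identification in factor analysis. *Linear Algebra and its Applications*, 1997.
- E. Carlini, M. V. Catalisano and A. V. Geramita. Subspace arrangements, configurations of linear spaces and the quadrics containing them. *Journal of Algebra*, 2012.
- N. K. Chandra, D. B. Dunson and J. Xu. Inferring covariance structure from multiple data sources via subspace factor analysis. *Journal of the American Statistical Association*, 2025.
- R. De Vito, R. Bellio, L. Trippa and G. Parmigiani. Multi-study factor analysis. *Biometrics*, 2019.
- Q. Feng, M. Jiang, J. Hannig and J. S. Marron. Angle-based joint and individual variation explained. *Journal of Multivariate Analysis*, 2018.
- F. Király and P. Larsen. Fano schemes of generic intersections and machine learning. *International Journal of Algebra and Computation*, 2014.
- W. Ledermann. On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika*, 1937.
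- E. F. Lock, K. A. Hoadley, J. S. Marron and A. B. Nobel. Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Annals of Applied Statistics*, 2013.
- G. E. Moran and A. Krishnan. Nonlinear multi-study sparse factor analysis. arXiv:2601.18128, 2026.
- A. Shapiro. Identifiability of factor analysis: some results and open problems. *Linear Algebra and its Applications*, 1985.
- M. Sørensen, C. I. Kanatsoulis and N. D. Sidiropoulos. Generalized canonical correlation analysis: a subspace intersection approach. *IEEE Transactions on Signal Processing*, 2021.
- G. Stanton, D. Ramírez, I. Santamaria, L. Scharf and H. Wang. Multi-channel factor analysis: identifiability and asymptotics. arXiv:2407.18896, 2024.
- N. Sturma, M. Kranzlmueller, I. Portakal and M. Drton. Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986, 2025.

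## A Proof of Theorem 3.4

In all appendices, write $m_s=p-r_s$ and $c_s=c(r_s)$. Set $L_0=-\Phi\Phi^{\mathsf T}$ and $L_s=\Lambda_s\Lambda_s^{\mathsf T}$ for $s\ge1$, so that $\Sigma_s=L_s-L_0+\Psi_s$.

*Proof.* The decompositions with $\operatorname{rank}L_s=r_s$ form a manifold. Let $U_s$ be the column space of $L_s$, and write $u\odot v=uv^{\mathsf T}+vu^{\mathsf T}$. The tangent space for $L_s$ is

$$\mathcal T_s=\operatorname{span}\{u\odot v:u\in U_s,\ v\in\mathbb R^p\}.$$

It consists of the symmetric forms that vanish on $\ker L_s\times\ker L_s$, and has dimension $e_p(r_s)$. The kernel of the differential of the covariance map is isomorphic to

$$\mathcal K=\Big\{(X_s)\in\prod_s\mathcal T_s:\ X_s-X_t\text{ is diagonal for all }s,t\Big\}.$$

At generic parameters, the differential has locally constant rank. By the constant rank theorem, it suffices to show that $\mathcal K\neq0$ generically.

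If $c_s<0$, then $\dim\mathcal T_s>P$, so $\mathcal T_s$ contains a nonzero diagonal matrix and $\mathcal K\ne0$. Assume from now on that every $c_s\ge0$.

**Case 1: $\delta(r)<0$.** Choose $z$ with $r_z=r$, and let $X_z$ range over $\mathcal T_z$. For each $s\ne z$, there are two ways to enforce $X_s\in\mathcal T_s$.

- Allow $X_s-X_z$ to be any diagonal matrix. This adds $p$ unknowns and $T(m_s)$ equations, a net loss of at most $c_s$ dimensions.
- Set $X_s=X_z$. This loses at most $e_{m_s}(r)$ dimensions, because the restrictions of $\mathcal T_z$ to $\ker L_s$ are spanned by multiples of at most $r$ linear forms.

Take the cheaper option for each $s$. By (3),

$$\dim\mathcal K\ge e_p(r)-\sum_{s\ne z}\min\{c_s,e_{m_s}(r)\}=-\delta(r)>0.$$

**Case 2: $\delta(r)\ge0$.** Let $h$ be the largest minimizer of $\delta$ on $\{1,\dots,r\}$. Then $\delta(h)<0=\delta(0)$, so $h<r$ and $\delta(h-1)\ge\delta(h)<\delta(h+1)$. With $c_+=\max\{c,0\}$,

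$$\delta(x)=\sum_sc_s-P+c_+(2x)-\sum_sc_+(r_s+x).$$

Let $I=\{s:c(r_s+h)>0\}$. If $I$ were empty, we would have $\delta(r)\le\delta(h)<0$. Hence $I\neq\emptyset$, and so $c(2h)>0$. Define

$$\psi(x)=\sum_sc_s-P+c(2x)-\sum_{s\in I}c(r_s+x).$$

Then $\psi(h)=\delta(h)$. Also $\psi\ge\delta$ on $\{0,\dots,r\}$, because $c_+-c$ is nonnegative and nondecreasing and $r_s+x\ge2x$. Therefore $\psi(h-1)\ge\psi(h)<\psi(h+1)$.

For $s\in I$, we have $2\le m_s-h\le p-2h-1$. Thus, for $x\in\{h-1,h\}$,

$$\psi(x+1)-\psi(x)=\sum_{s\in I}(m_s-x)-2(p-2x)+1.$$

This quantity is nonpositive at $x=h-1$ and positive at $x=h$. It increases by $4-|I|$ between the two, so $|I|\le3$. Positivity at $h$ rules out $|I|\le2$. Hence $|I|=3$.

Put $w=\sum_{s\in I}r_s-p$. The displayed difference is $x+1-w$, which forces $h=w$. Substituting gives

$$-\delta(h)=e_p(2w)-\sum_{s\in I}e_{m_s}(w)-\sum_{s\notin I}c_s=\binom w2-\sum_{s\notin I}c_s. \tag{5}$$

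Relabel $I$ as $\{1,2,3\}$. Since $w<r$, any two of $r_1,r_2,r_3$ sum to less than $p$. The spaces $U_1,U_2,U_3$ therefore generically meet pairwise in zero. There are $w$ independent relations

$$u_1^i+u_2^i+u_3^i=0,\qquad u_s^i\in U_s,\quad i=1,\dots,w.$$

The trivial pairwise intersections imply that the $2w$ vectors $u_1^i,u_2^i$ are independent. The matrices

$$u_1^i\odot u_2^j-u_1^j\odot u_2^i=u_1^j\odot u_3^i-u_1^i\odot u_3^j,\qquad i<j,$$

are thus independent, and they lie in $\mathcal T_1\cap\mathcal T_2\cap\mathcal T_3$. As in Case 1, each index outside $I$ costs at most $c_s$ dimensions. By (5), $\dim\mathcal K\ge-\delta(h)>0$. ∎

## B Dimension Bounds for Alternative Decompositions

In Appendices B to E, matrices are complex symmetric and dimensions are complex dimensions.

### B.1 Two Lemmas

**Lemma B.1.** *Fix a $p\times p$ matrix $X$ of rank $\sigma$. Let $\beta,u\ge0$ be integers with $\alpha:=\beta+2u\le p$ and $y:=\lceil\sigma/2\rceil-u\ge0$. Then*

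$$\dim\{L:\ \dim\ker L\ge\alpha,\ \dim\ker(L-X)\ge\beta\}\le e_p(p-\alpha)-e_\beta(y).$$

*Proof.* Let $N=\ker L$ and $N'=\ker(L-X)$. It suffices to bound the subset on which $\alpha'=\dim N$, $\beta'=\dim N'$ and $i=\dim(N\cap N')$ are fixed.

We have $N\cap N'=N\cap\ker X=N'\cap\ker X$. Moreover, $v^{\mathsf T}Xv'=0$ for $v\in N$ and $v'\in N'$. The images of $N$ and $N'$ in $\mathbb C^p/\ker X$ are thus orthogonal for a nondegenerate form, which gives $(\alpha'-i)+(\beta'-i)\le\sigma$. It follows that $\alpha-i\le\sigma/2+u$. By integrality,

$$\sigma-(\alpha-i)_+\ge y. \tag{6}$$

Choosing the subspace $N\cap N'\subseteq\ker X$ takes $i(p-\sigma-i)$ parameters. Both $L$ and $L-X$ descend to the quotient by this subspace, where their kernels meet in zero. The tangent spaces of the two rank conditions consist of the forms vanishing on the respective kernels. These are independent conditions, so the two rank loci meet transversally. The dimension is therefore at most

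$$i(p-\sigma-i)+T(p-i)-T(\alpha'-i)-T(\beta'-i)\le T(p)-\sigma i-T(i)-T(\alpha-i)-T(\beta-i).$$

Now use $T(\alpha)\le T(i)+T(\alpha-i)+i(\alpha-i)_+$ and (6). The dimension is at most

$$T(p)-T(\alpha)-\big[iy+T(\beta-i)\big].$$

By the last expression in (2), the bracket is at least $e_\beta(y)$. ∎

**Lemma B.2.** *Let $x\ge1$, $c(x)\ge0$ and $m=p-x$. Let $0\le\rho\le p$ and $h=\lceil\rho/2\rceil$. Then*

$$e_m(h)-\rho\ge\begin{cases}e_{m-2}(h),&h<m,\\ c(x),&h\ge m.\end{cases}$$

*In particular, $e_m(h)\ge\rho$, with strict inequality if $\rho\ge1$ and $c(x)>0$.*

*Proof.* Since $T(m)=p+c(x)$ and $p>m$, we have $m\ge2$, and $m\ge3$ if $c(x)>0$. If $h<m$, then (2) gives $e_m(h)=e_{m-2}(h)+2h$. Otherwise, $e_m(h)=T(m)=p+c(x)$. ∎

### B.2 Reduction to Strata

Assume that every $c_s\ge0$. Let $\mathcal L$ be the irreducible variety of tuples $(L_s)$ with $\operatorname{rank}L_s=r_s$. A different decomposition $(L'_s)$ of the same covariances gives matrices $X_s=L_s-L'_s$ such that

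$$\operatorname{rank}(L_s-X_s)\le r_s,\qquad X_s-X_t\text{ is diagonal},\qquad (X_s)\ne0. \tag{7}$$

Partition the solutions $((L_s),(X_s))$ of (7) into finitely many irreducible locally closed strata, on each of which the ranks of all $X_s$ and all $X_s-X_t$ are constant. Call a stratum *dominant* if its projection to $\mathcal L$ is Zariski dense. Real loadings have Zariski dense image in $\mathcal L$, so generic real parameters avoid any given proper subvariety. Only dominant strata therefore matter.

Fix a dominant stratum, and let $\mathcal X$ be its projection to the tuples $(X_s)$. Put $\rho_s=\operatorname{rank}X_s$ and $h_s=\lceil\rho_s/2\rceil$. Choose an index $a$ minimizing $\rho_s$, and write $\rho=\rho_a$ and $h=h_a$. Since $\rho_s\le2r_s$, we have $h\le h_s\le r_s$, and so $h\le r$.

Apply Lemma B.1 to each $L_s$ with $u=0$ and $\beta=m_s$. The stratum has dimension at most $\dim\mathcal L+E$, where

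$$E:=\dim\mathcal X-\sum_se_{m_s}(h_s).$$

Dominance implies $E\ge0$, and the general fiber over $\mathcal L$ has dimension at most $E$. Hence:

- if $E\le0$ for every dominant stratum, the model is generically finite;
- if we derive $E<0$ for every dominant stratum, then none exists and the model is generically identifiable.

A symmetric matrix of rank $\rho_s$ has an invertible principal block of size $\rho_s$, and the columns through that block determine the matrix. Given its off-diagonal entries, it therefore has at most $\rho_s$ free parameters. Given $X_a$, the matrix $X_s$ also has at most $\sigma_s:=\operatorname{rank}(X_s-X_a)$ free parameters, since the difference is diagonal. With $d_s=\min\{\rho_s,\sigma_s\}$, we obtain

$$\dim\mathcal X\le e_p(\rho)+\sum_{s\ne a}d_s. \tag{8}$$

Set $\gamma_s=e_{m_s}(h_s)-\rho_s$, which is nonnegative by Lemma B.2. Since $e_p(\rho)-\rho=e_{p-1}(\rho)$, inequality (8) gives

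$$E\le e_{p-1}(\rho)-\sum_s\gamma_s. \tag{9}$$

If $\rho=0$, then $E\le0$. If in addition every $c_s>0$, then $E<0$ because some $X_s$ is nonzero. In the remaining proofs, we may therefore assume $1\le h\le r$.

## C Proof of Theorem 3.5

*Proof.* The hypothesis gives $c_s>c(r_s+2)\ge0$. By (3),

$$b_s^+:=f(r_s+2+h)-f(r_s+2)=\min\{e_{m_s-2}(h),\,c(r_s+2)\}.$$

Lemma B.2 gives $\gamma_s\ge\min\{e_{m_s-2}(h),c_s\}\ge b_s^+$. We also have $e_{p-1}(\rho)\le f(2h)$. By (9) and admissibility of the raised ranks,

$$E\le f(2h)-\sum_sb_s^+\le0.$$

The first inequality is strict. If $c(2h)\ge0$, this is because $e_{p-1}(\rho)<e_p(\rho)\le f(2h)$. If $c(2h)<0$, then $c(r_s+2+h)<0$, so

$$e_{m_s-2}(h)=c(r_s+2)-c(r_s+2+h)>c(r_s+2),$$

and hence $\gamma_s>b_s^+$. In both cases, $E<0$. ∎

## D Proof of Theorem 3.6

*Proof.* Necessity is Theorem 3.4. Assume that the ranks are admissible. In each case, we bound $E$ by a negative multiple of one of $\delta(1),\dots,\delta(r)$. By Appendix B.2, this proves both remaining assertions. Write $b_s=\min\{e_{m_s}(h),c_s\}$, so that $\delta(h)=\sum_sb_s-f(2h)$.

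**Case (i).** We first note a complex version of the theorem of Bekker and ten Berge. Suppose $c(x)>0$. Consider pairs $(M,D)$ in which $D$ is diagonal of rank $\sigma\ge1$ and both $M$ and $M-D$ have rank at most $x$. By Lemmas B.1 and B.2, these pairs have dimension at most

$$\sigma+e_p(x)-e_{p-x}(\lceil\sigma/2\rceil)<e_p(x).$$

A generic $M$ of rank $x$ therefore admits no such $D$.

Choose $z$ with $r_z=r$. For $s\ne z$, the matrix $L_s-L_z$ is generic of rank $r+r_s$. Subtracting the diagonal matrix $X_s-X_z$ leaves rank at most $r+r_s$, so $X_s=X_z$. Thus all $h_s$ equal $h$. Since $c(2h)>0$, we have $\dim\mathcal X\le e_p(2h)=f(2h)$, and so $E\le-\delta(h)$.

**Case (ii).** Here $2m_s\le p$ for every $s$, and $\delta(r)=\sum_sc_s-P$. For integers $0\le x\le p$, define

$$\theta(x)=\frac{e_{p-1}(x)}{P}=\frac{x(2p-1-x)}{2P}.$$

This function is nondecreasing and at most one. We claim that $\gamma_s\ge\theta(\rho_s)c_s$.

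If $\rho_s\ge2m_s$, the claim follows from Lemma B.2. Otherwise, since $t\mapsto t(2m_s+1-t)/2$ increases on $[0,m_s]$,

$$\gamma_s\ge g(\rho_s),\qquad g(x):=\frac{x(4m_s-6-x)}8.$$

At the endpoint, $g(2m_s)=T(m_s)-2m_s\ge c_s\ge\theta(2m_s)c_s$. The ratio $g(x)/\theta(x)$ is a positive multiple of $(4m_s-6-x)/(2p-1-x)$, which decreases in $x$ because $4m_s-6<2p-1$. This proves the claim. Now (9) gives

$$E\le\theta(\rho)\Big(P-\sum_sc_s\Big)=-\theta(\rho)\,\delta(r). \tag{10}$$

**Case (iii).** Here $p>256$ and $p-2h\ge16\sqrt p$, so $f(2h)=e_p(2h)$. For $s\ne a$, define

$$u_s=h_s-h,\qquad x_s=b_s+d_s-e_{m_s}(h_s),\qquad B=\{s\ne a:x_s>0\}.$$

Inequality (8) gives $E\le-\delta(h)+\sum_{s\in B}x_s$, which suffices if $B$ is empty. Otherwise, we show that a single member of $B$ constrains $X_a$ enough to pay for the whole sum.

*Step 1: members of $B$ have large kernels.* Let $s\in B$ and $\ell=m_s-h_s$. From $x_s>0$ and $b_s\le c_s$, we get

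$$T(\ell)>p-d_s\ge\max\{0,\,p-2h_s\}. \tag{11}$$

In particular, $\ell\ge1$. Hence

$$e_{m_s}(h_s)-e_{m_s}(h)=(\ell+1)+\dots+(\ell+u_s)\ge2u_s+\binom{u_s}2.$$

Using $b_s\le e_{m_s}(h)$, we obtain

$$0<x_s\le d_s-2u_s-\binom{u_s}2. \tag{12}$$

Since $d_s\le2h+2u_s$, this implies $\binom{u_s}2<2h\le p$, and so $u_s\le2\sqrt p$. Consequently,

$$p-2h_s\ge12\sqrt p. \tag{13}$$

By (11), we also have $\ell\ge4$.

*Step 2: $B$ is small.* For $s\in B$, Lemma B.2 and $m_s-h\ge4$ give

$$\gamma_s\ge e_{m_s-2}(h)=\frac{h(2m_s-3-h)}2\ge\frac{h(m_s+1)}2\ge\frac h2\max\{\sqrt{2p},\,h\}.$$

The last inequality uses $T(m_s)\ge p$ and $m_s>h$. Since $E\ge0$, inequality (9) gives $\sum_s\gamma_s\le2ph$. Therefore,

$$|B|\le\min\{\sqrt{8p},\ 4p/h\}. \tag{14}$$

*Step 3: the saving.* Choose $t\in B$ with the largest $x_t$. Put $\beta=p-2h_t$ and $y=\lceil\sigma_t/2\rceil-u_t$. By (12), every $s\in B$ satisfies

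$$0<x_s\le x_t+\sigma_t-d_t\le\sigma_t-2u_t\le2y. \tag{15}$$

Since $\sigma_t\le2h+2h_t$, we also have $y\le2h$.

The diagonal matrix $X_a-X_t$ has $\sigma_t$ parameters. For each of its values, apply Lemma B.1 with $L=X_a$ and $u=u_t$. This improves (8) to

$$\dim\mathcal X\le\sigma_t+e_p(2h)-e_\beta(y)+\sum_{s\ne a,t}d_s.$$

Together with (15), this gives

$$E\le-\delta(h)-e_\beta(y)+2y|B|.$$

We finish with (13) and (14). If $y\le\beta$, then

$$e_\beta(y)\ge y\beta/2\ge6y\sqrt p\ge2y|B|.$$

If $y>\beta$, then

$$e_\beta(y)=T(\beta)\ge72p\ge4h|B|\ge2y|B|.$$

In both cases, $E\le-\delta(h)$. ∎

## E Proof of Corollary 3.7

*Proof.* Put $m=p-k$ and $n=S+1$. If $c(k)<0$, then neither sufficient condition holds and Theorem 3.4 applies. Assume $c(k)\ge0$.

**Two studies.** If $3k\ge p+2$, then $\delta(1)\le3m-(2p-1)<0$, and Theorem 3.4 applies. If $3k\le p$, then $c(2k)\ge p(p+3)/18-p>0$. For $1\le h\le k$, we then have

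$$\delta(h)=3e_m(h)-e_p(2h)=h(p-3k+1)+\binom h2>0.$$

Theorem 3.6(i) gives generic identifiability.

**Three or more studies.** By (3), $\delta(k)\le Sc(k)-e_p(k)=nc(k)-P$. If this is negative, Theorem 3.4 applies.

Suppose that $nc(k)>P$. If $k\ge p/2$, then (10), whose derivation needs only $c(k)\ge0$, gives $E<0$. If $k<p/2$, then $h_s\le k<m$ for every $s$. Lemma B.2 and (9) give

$$E\le e_{p-1}(2h)-n\,e_{m-2}(h)=\frac h2\big[4p-2-4h-n(2m-3-h)\big].$$

Since $n\ge4$, the bracket is largest at $h=k$, where it equals $4m-2-n(3m-3-p)$.

- If $n\ge5$, then $2m\ge p+1$ shows that this is at most $5p+13-11m\le(15-p)/2<0$.
- If $n=4$, it equals $4p+10-8m$. If we had $2m\le p+2$, then $4c(k)\le p^2/2-p+4\le P$, contrary to the hypothesis. Hence $2m\ge p+3$, and the bracket is negative.

Thus $E<0$, and the model is generically identifiable. ∎
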